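\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{\bf Stochastic Control Problems on Gromov--Hausdorff Close Manifolds with Sectional Curvature Bounded Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare stochastic control problems on two closed Riemannian manifolds of the same dimension, with sectional curvature at least $-1$ and bounded diameter. Suppose that their Gromov--Hausdorff distance is less than $\eps\le1$ and that one of them has volume at least $\nu\le 1$, and put $\delta=(\eps/\nu^2)^{1/17}$. We first construct a function on the product of the two manifolds that satisfies the second variation inequality of a squared distance, up to errors of order $\delta^2$. Next, for bounded Lipschitz data that match across the manifolds, we show that every controlled trajectory on one manifold is followed within $C\delta$, uniformly in time and in $L^4$, by a controlled trajectory on the other. The diffusion may be controlled and degenerate. The value functions, and the viscosity solutions of Bellman--Isaacs equations, also differ by at most $C\delta$. The constant involves no upper curvature bound and no injectivity radius. Finally, examples show that the exponent of $\eps$ cannot exceed $1/2$, and that neither the dependence on the volume nor the curvature hypothesis can be dropped.
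\end{abstract}

\section{Introduction and main results}

We first fix some notation; see \cite{CE,Hsu} for background. Let $M$ be a connected compact Riemannian manifold without boundary, of dimension $n\ge2$, with distance $\rho$ and Levi-Civita connection $D$. We write $\log_xy$ for a shortest vector in $\exp_x^{-1}(y)$, chosen in a Borel way. A frame at $x$ is a linear isometry $e:\R^n\to T_xM$. The bundle of frames is $\pi:O(M)\to M$, and $H_1,\dots,H_n$ are its canonical horizontal vector fields.

Let $T>0$, let $(W^1,\dots,W^m)$ be a Brownian motion on a filtered probability space satisfying the usual conditions, and put $W^0(s)=s$. Let $U$ be a compact metric space. For $i=0,\dots,m$ we consider coefficients
\[
\sigma_i(s,x,u,e)=Z_i(s,x,u)+e\,\alpha_i(s,x,u),\qquad Z_i(s,x,u)\in T_xM,\quad \alpha_i(s,x,u)\in\R^n,
\]
where $e$ is a frame at $x$. A control is a progressively measurable process $(u,Q)$ with values in $U\times O(n)$. The state is $X=\pi(R)$, where
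\begin{equation}\label{sys}
dR=\sum_{k=1}^nH_k(R)\circ d\zeta^k,\qquad d\zeta=\sum_{i=0}^mR^{-1}\sigma_i(s,X,u,RQ)\,dW^i,\qquad X(t)=x.
\end{equation}
Thus the controller chooses an action $u$ and a frame $e=RQ$, and for $\varphi\in C^2(M)$,
\[
d\varphi(X)=\sum_{i=0}^m\ip{\nabla\varphi}{\sigma_i}\,dW^i+\frac12\sum_{i=1}^mD^2\varphi(\sigma_i,\sigma_i)\,ds.
\]
If all $\alpha_i$ vanish, this is the It\^o form of the system of Gao and L\"u \cite{GL}. If $Z_i=0$ for $i\ge1$ and $\alpha_1,\dots,\alpha_m$ is the standard basis of $\R^n$, it is a Brownian motion with controlled drift, as in Duncan \cite{Du}. If all $Z_i$ and $\alpha_0$ vanish, it is a martingale whose directions of diffusion are controlled.

\smallskip
\textbf{Problem (OP).} Given costs $f$ and $h$, determine the value function
\[
V(t,x)=\inf_{(u,Q)}\E\Big(\int_t^Tf(s,X(s),u(s))\,ds+h(X(T))\Big).
\]
The initial frame is immaterial, because a change of it can be absorbed in $Q$.

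\smallskip
Dynamic programming on a fixed manifold was developed by Duncan \cite{Du}, Zhu \cite{Zhu}, and Gao and L\"u \cite{GL}. The last authors also estimate the change of $V$ under a change of the coefficients \cite[Theorem 1.4]{GL}, in the manner of Jakobsen and Karlsen \cite{JK}. Their geometric tool, which extends an inequality of Azagra, Ferrera and Sanz \cite{AFS}, bounds the Hessian of $\rho^2$ on $M\times M$ in terms of parallel transport.

The manifold is itself part of the model, and it may be known only through approximate distances between sample points. We ask how much the control problem changes when these distances change by $\eps$. For the Laplacian, the heat flow and Brownian motion, convergence theorems are available under Ricci curvature bounds \cite{CC,GMS,Su}; see \cite{BIK} for quantitative spectral stability. They rest on the symmetry of the generator, which a controlled diffusion lacks. Stability is also known for first order Hamilton--Jacobi equations \cite{MN,Ma}, which involve only the distance. We know of no earlier rate in the Gromov--Hausdorff distance, and of no pathwise estimate, for controlled diffusions.

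The difficulty is that \eqref{sys} depends on the connection. Under a lower curvature bound, closeness of distances does not give uniform closeness of connections. Positive curvature may concentrate at many places and scales, and a degenerate diffusion can be steered to those places. Moreover, there is no geodesic from one manifold to the other, and hence no parallel transport with which to couple the noises.

\begin{assumption}\label{A1}
$M_1,M_2$ are connected compact $n$-dimensional Riemannian manifolds without boundary, with sectional curvature at least $-1$ and diameter at most $d_0$. They are embedded, preserving distances, in a metric space with distance $\rho$. Every point of either one is within distance $\eps\in(0,1]$ of the other.
\end{assumption}

Such embeddings exist whenever $\eps$ exceeds the Gromov--Hausdorff distance. We fix $\nu\in(0,1]$ with $\vol M_1\ge\nu$, and set
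\[
\delta=(\eps/\nu^2)^{1/17}.
\]
Vector fields on different manifolds are compared through their flows. Let $L\ge1$ and $\Delta\ge0$.

\begin{definition}
Two $C^1$ vector fields $Z_j$ on $M_j$, $j=1,2$, are $(L,\Delta)$-close if $|Z_j|,|DZ_j|\le L$ and their flows $\phi^j_s$ satisfy
\[
\rho(\phi^1_sx_1,\phi^2_sx_2)\le L\eps+\Delta s\qquad\text{whenever }\rho(x_1,x_2)\le\eps,\ 0\le s\le1.
\]
\end{definition}

\begin{assumption}\label{A2}
The data $Z_{ji},\alpha_{ji},f_j,h_j$ on $M_j$ are jointly continuous, and for all $i,s,u$:
\begin{itemize}
\item[1)] the fields $Z_{1i}(s,\cdot,u)$ and $Z_{2i}(s,\cdot,u)$ are $(L,\Delta)$-close;
\item[2)] if $\psi_j$ denotes $\alpha_{ji}(s,\cdot,u)$, $f_j(s,\cdot,u)$ or $h_j$, then $|\psi_j|\le L$, $\psi_j$ is $L$-Lipschitz, and
\[
|\psi_1(x_1)-\psi_2(x_2)|\le L\rho(x_1,x_2)+\Delta,\qquad x_j\in M_j.
\]
\end{itemize}
\end{assumption}

Our first result supplies a squared distance and a parallel transport between the two manifolds.

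\begin{theorem}\label{T1}
Under Assumption \ref{A1}, there are a constant $C=C(n,d_0)$, a constant $C_*$ depending also on $M_1,M_2,\eps,\nu$, and a continuous function $\Phi$ on $M_1\times M_2$ such that
\begin{equation}\label{size}
C^{-1}(\rho^2+\delta^2)\le\Phi\le C(\rho^2+\delta^2)
\end{equation}
and the following holds. At every $(x_1,x_2)$ there are a linear isometry $P:T_{x_1}M_1\to T_{x_2}M_2$ and vectors $\xi_j\in T_{x_j}M_j$ such that, writing $\Phi=\Phi(x_1,x_2)$,
\begin{equation}\label{first}
|\xi_1|^2+|\xi_2|^2+|P\xi_1+\xi_2|\le C\Phi,
\end{equation}
and for all $v_j\in T_{x_j}M_j$,
\begin{equation}\label{second}
\begin{aligned}
\Phi(\exp_{x_1}v_1,\exp_{x_2}v_2)\le{}&\Phi+\ip{\xi_1}{v_1}+\ip{\xi_2}{v_2}+\tfrac12|v_2-Pv_1|^2\\
&+C\Phi\,(|v_1|^2+|v_2|^2)+C_*(|v_1|+|v_2|)^3.
\end{aligned}
\end{equation}
Moreover, every $(L,\Delta)$-close pair of vector fields satisfies
\begin{equation}\label{fields}
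|Z_2(x_2)-PZ_1(x_1)|\le C(n,d_0,L)\big(\rho(x_1,x_2)+\Delta+\delta\big).
\end{equation}
\end{theorem}

The constant $C_*$ drops out of all the estimates below. The main consequence is that the two systems have nearly the same trajectories.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and start the systems at time $t$ from $x_1$ and $x_2$. For every control $(u,Q_1)$ on $M_1$ there is a control $(u,Q_2)$ on $M_2$, with the same $u$ and the same Brownian motion, such that
\[
\Big(\E\sup_{t\le s\le T}\rho^4(X_1(s),X_2(s))\Big)^{1/4}\le C\big(\rho(x_1,x_2)+\Delta+\delta\big),\qquad C=C(n,m,d_0,L,T).
\]
The same holds with the roles of $M_1$ and $M_2$ exchanged.
\end{theorem}

\begin{corollary}\label{Cor}
Under Assumptions \ref{A1} and \ref{A2}, the value functions satisfy
\begin{equation}\label{value}
|V_1(t,x_1)-V_2(t,x_2)|\le C(n,m,d_0,L,T)\Big(\rho(x_1,x_2)+\Delta+(\eps/\nu^2)^{1/17}\Big).
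\end{equation}
\end{corollary}

For $M_1=M_2$ and $\eps\to0$, this is the continuous dependence estimate of \cite{GL}, apart from its explicit factors of $T-t$. In general \eqref{value} gives a H\"older rate along noncollapsing sequences that satisfy the assumptions, however singular their limit is. The exponent does not depend on the dimension.

The estimate does not need convexity of the Hamiltonian. Let $U=U'\times U''$ and
\[
\mathbb H_j(t,x,u,e,p,A)=\frac12\sum_{i=1}^mA(\sigma_{ji},\sigma_{ji})+\ip p{\sigma_{j0}}+f_j.
\]
Let $\mathbf H_j(t,x,p,A)$ be obtained from $\mathbb H_j$ by taking an infimum or a supremum over each of $u'$, $u''$ and $e$, in any order, with the same choices for $j=1,2$.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold. If $V_j\in C([0,T]\times M_j)$ are viscosity solutions of
\[
\partial_tV_j+\mathbf H_j(t,x,\nabla V_j,D^2V_j)=0,\qquad V_j(T,\cdot)=h_j,
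\]
then \eqref{value} holds.
\end{theorem}

We do not know the best exponent. The next result shows that it is at most $1/2$.

\begin{proposition}\label{P}
In dimension two there are sequences of pairs of problems with fixed $m,d_0,L,T$ and $\Delta=0$, and points with $\rho(x_1,x_2)\le\eps\to0$, of each of the following kinds. Here $t<T$ and $c>0$ are fixed.
\begin{itemize}
\item[1)] $M_1$ is a fixed flat torus, $M_2$ has curvature in $[-1,1]$, and $|V_1(t,x_1)-V_2(t,x_2)|\ge c\sqrt\eps$.
\item[2)] Both curvatures lie in $[-1,1]$, the volumes tend to zero, and $|V_1(t,x_1)-V_2(t,x_2)|\ge c$.
\item[3)] $M_1$ is a fixed flat torus, the metrics of $M_2$ converge uniformly to that of $M_1$ without a lower curvature bound, and $|V_1(t,x_1)-V_2(t,x_2)|\ge c$.
\end{itemize}
\end{proposition}

The function $\Phi$ comes from the least energy of a broken path that starts at $x_1$, crosses from $M_1$ to $M_2$, and ends at $x_2$. Its construction has three steps.
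\begin{enumerate}
\item \emph{Choice of the crossing point.} A small penalty, the mean squared distance to the points of $M_1$, forces the crossing to occur where $M_1$ is quantitatively Euclidean.
\item \emph{Averaging.} We replace the crossing point by a small cloud of points. The cloud can be translated smoothly in both manifolds at once.
\item \emph{Rigidity.} Seen from either manifold through a logarithm map, the cloud is almost not contracted. Minimality prevents it from being much expanded. This produces $P$. The deviation from an isometry has a favorable sign to first order, so only its square enters \eqref{second}.
\end{enumerate}
Several ingredients have precedents in Alexandrov geometry. Averages of distance functions, and their transfer to nearby spaces, are surveyed in \cite[Sections 6 and 7]{Pe2}. Moving an extremum to a regular point by a perturbation is an idea of Petrunin, used in \cite{ZZ}. The use of noncontracting logarithm maps to produce an isometry comes from Petrunin's construction of parallel transport \cite{Pe1}. Coupling diffusions on one manifold by transporting the noise goes back to Kendall \cite{Ke}.

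Section \ref{s2} contains the construction and the estimates for it. The results above are proved in Section \ref{s3}.

\section{Some preliminary results}\label{s2}

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $n$ and $d_0$. Constants denoted by $C_*$ may depend on all the data, but not on the points under consideration.

\subsection{Comparison inequalities and almost Euclidean charts}

A Lipschitz function $\varphi$ is $\lambda$-concave if its second derivative along unit speed geodesics is at most $\lambda$ in the sense of distributions. It then has at each $x$ a supergradient $q$, for which
\[
\varphi(\exp_xv)\le\varphi(x)+\ip qv+\lambda|v|^2/2.
\]
At a minimum point, $q=0$. We collect the standard consequences of the curvature bound.

\begin{lemma}
Let $M$ be $M_1$ or $M_2$. The function $\rho^2(\cdot,y)$ is $2(1+l^2)$-concave where $\rho(\cdot,y)\le l$. If the geodesic $\exp_x(sv)$, $0\le s\le1$, stays in that region, then
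\begin{equation}\label{hess}
\rho^2(\exp_xv,y)\le\rho^2(x,y)-2\ip{\log_xy}v+(1+l^2)|v|^2.
\end{equation}
If $\rho(x,y),\rho(x,y')\le l\le1$, and $z,z'$ are midpoints of minimizing geodesics from $x$ to $y,y'$, then
\begin{equation}\label{topo}
\rho(y,y')\le(1+l^2)|\log_xy-\log_xy'|,\qquad \rho(y,y')\le2(1+l^2)\rho(z,z').
\end{equation}
If $\Pi:T_xM\to T_yM$ is parallel transport along the geodesic determined by $\log_yx$, then
\begin{equation}\label{var}
\begin{aligned}
\rho^2(\exp_xv,\exp_yv')\le{}&\rho^2(x,y)+2\ip{\log_yx}{\Pi v-v'}+|\Pi v-v'|^2\\
&+\rho^2(x,y)(|v|^2+|v'|^2)+C_*(|v|+|v'|)^3.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The first assertions are Hessian comparison, since $l\coth l\le1+l^2$. The inequalities \eqref{topo} follow from Toponogov's theorem \cite{CE}, because the exponential map of the hyperbolic plane stretches distances in a ball of radius $l\le1$ by a factor between $1$ and $1+l^2$. For \eqref{var}, let $Y$ be the field along the geodesic that interpolates $v$ and $v'$ linearly in a parallel frame. Bound the left side by the energy of the curve $\exp Y$ and use the second variation formula. The remainder is uniform by compactness. Compare \cite[Section 2.2]{GL}.
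\end{proof}

In this subsection and the next, $\delta\le\delta_0$, where $\delta_0(n,d_0)$ is sufficiently small. We use the scales
\begin{equation}\label{scales}
\tau=\delta^3,\qquad r=\nu\delta^8,\qquad\text{so that}\quad\eps=\delta r^2.
\end{equation}
We often use the inequality $\rho^2(x,y)/\delta+\rho^2(y,a)/\tau\ge\rho^2(x,a)/(\delta+\tau)$. It improves when the path has a corner at $y$.

\begin{lemma}\label{corner}
Let $x,y,a\in M_j$ and $z=\log_ya+(\tau/\delta)\log_yx$. Then
\[
\frac{\rho^2(x,y)}{2\delta}+\frac{\rho^2(y,a)}{2\tau}-\frac{\rho^2(x,a)}{2(\delta+\tau)}\ge\big(1-C\delta^2-C\rho^2(y,a)\big)\frac{|z|^2}{2\tau}.
\]
\end{lemma}

\begin{proof}
Note that $|z|\le\rho(y,a)+d_0\delta^2$. Replace $y$ by $\exp_yz$. By \eqref{hess}, the left side increases by at most
\[
-\frac{|z|^2}\tau+\frac{C|z|^2}\delta+\big(1+C\rho^2(y,a)+C\delta^4\big)\frac{|z|^2}{2\tau},
\]
and it remains nonnegative.
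\end{proof}

Let $da$ be the volume measure of $M_1$, normalized to mass one, and put
\[
\Psi(x)=\int_{M_1}\rho^2(x,a)\,da.
\]
This function is nonnegative, bounded by $C$, $C$-Lipschitz and $C$-concave. Let $\mathcal G$ be the set of points of $M_1$ that minimize
\begin{equation}\label{pen}
\frac{\rho^2(x,\cdot)+\rho^2(x',\cdot)}{2(\delta+\tau)}+\delta\Psi
\end{equation}
for some $x,x'\in M_1$. The next lemma is the only place where the volume bound is used.

\begin{lemma}\label{chart}
Let $o\in\mathcal G$, and let $z_0,z_1\in T_oM_1$ have length at most $2r/\delta$. For every minimizing geodesic $\gamma:[0,1]\to M_1$ from $\exp_oz_0$ to $\exp_oz_1$ and every $s\in[0,1]$,
\begin{align}
\big|\rho(\exp_oz_0,\exp_oz_1)-|z_0-z_1|\big|&\le C\delta^4r,\label{iso}\\
\rho\big(\gamma(s),\exp_o((1-s)z_0+sz_1)\big)&\le C\delta^4r.\label{aff}
\end{align}
\end{lemma}

\begin{proof}
Put $l=2r/\delta$. The point $o$ minimizes $\Psi+\Xi$, where $\Xi$ is $\lambda$-concave with $\lambda=C\delta^{-2}$. Note that $\lambda l^2/\nu\le C\delta^4r$.

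\textbf{Step 1.} Let $q$ be a supergradient of $\Xi$ at $o$. The quantities
\begin{align*}
b_a(z)&=\rho^2(o,a)-2\ip{\log_oa}z+(1+d_0^2)|z|^2-\rho^2(\exp_oz,a),\\
b(z)&=\Xi(o)+\ip qz+\lambda|z|^2/2-\Xi(\exp_oz)
\end{align*}
are nonnegative. By minimality,
\[
0\le b(z)+\int b_a(z)\,da\le\Big\langle q-2\int\log_oa\,da,\,z\Big\rangle+C\lambda|z|^2
\]
for every $z$. Hence $q=2\int\log_oa\,da$, and $b(z)+\int b_a(z)\,da\le C\lambda|z|^2$.

\textbf{Step 2.} In this step we allow $|z_0|,|z_1|\le4l$. Put $y=\log_o\gamma(s)-(1-s)z_0-sz_1$. Semiconcavity of $\rho^2(\cdot,a)$ and $\Xi$ along $\gamma$ gives
\[
2\ip{\log_oa}y\le b_a(z_0)+b_a(z_1)+Cl^2,\qquad \ip qy\ge-b(z_0)-b(z_1)-C\lambda l^2.
\]
The first inequality bounds the integral of the positive part of $\ip{\log_oa}y$. The second bounds its integral from below. Thus
\[
\int|\ip{\log_oa}y|\,da\le C\lambda l^2.
\]
The Jacobian of $\exp_o$ is at most $C$ before the cut locus. Therefore, for a unit vector $\theta$, the set $\{a:|\ip{\log_oa}\theta|\le\eta\}$ has Riemannian volume at most $C\eta$. Taking $\eta=\nu/(2C)$ gives $\int|\ip{\log_oa}\theta|\,da\ge\nu/(4C)$. We conclude that $|y|\le C\delta^4r$.

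By \eqref{hess}, $\rho(a,\exp_oz)\le|\log_oa-z|+Cl^2$ whenever $\rho(o,a),|z|\le12l$. This proves \eqref{aff}. Taking $z_0=z_1=z$ also gives
\begin{equation}\label{logexp}
|\log_o\exp_oz-z|\le C\delta^4r,\qquad|z|\le4l,
\end{equation}
and the upper bound for the distance in \eqref{iso} follows.

\textbf{Step 3.} Let $|z_0|,|z_1|\le l$. Join $\exp_o(2z_0)$ by minimizing geodesics to $o$ and to $\exp_o(2z_1-2z_0)$. By Step 2, their midpoints lie within $C\delta^4r$ of $\exp_oz_0$ and $\exp_oz_1$, respectively. By \eqref{logexp}, their endpoints are at distance at least $2|z_1-z_0|-C\delta^4r$. The second inequality in \eqref{topo} gives the lower bound in \eqref{iso}.
\end{proof}

\subsection{Estimates for a broken path energy on $M_1\times M_2$}

Choose a finite set $\mathcal G_0\subset\mathcal G$ that is $\eps$-dense in $\mathcal G$, and identify $T_oM_1$ isometrically with $\R^n$ for $o\in\mathcal G_0$. Let $\iota_1$ be the identity of $M_1$. Let $\iota_2:M_1\to M_2$ be a Borel map with $\rho(a,\iota_2a)\le\eps$.

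Let $\chi(w)=r^{-n}\chi_0(|w|^2/r^2)$ be a probability density on $\R^n$, where $\chi_0$ is a fixed smooth nonincreasing function, positive on $[0,1)$ and zero on $[1,\infty)$. Write
\[
\Av\psi=\int\psi(w)\chi(w)\,dw,\qquad\beta^2=\Av|w|^2.
\]
Thus $\beta$ is a dimensional constant times $r$.

For $x_j,y_j\in M_j$, $o\in\mathcal G_0$ and $c\in\R^n$ with $|c|\le r/\delta$, put $a_j(w)=\iota_j\exp_o(c+w)$ and
\[
\mathcal L=\sum_{j=1}^2\Big(\frac{\rho^2(x_j,y_j)}{2\delta}+\frac{\Av\rho^2(y_j,a_j)}{2\tau}\Big)+\delta\,\Av\Psi(a_1)+K\delta|c|^2.
\]
The constant $K=K(n,d_0)$ is chosen in Step 1 of Lemma \ref{rigid}. No constant appearing before that choice depends on it. Define
\[
\Phi_0(x_1,x_2)=\min_{y_1,y_2,o,c}\mathcal L,\qquad
\mathfrak m=\inf_{a\in M_1}\Big(\sum_{j=1}^2\frac{\rho^2(x_j,\iota_ja)}{2(\delta+\tau)}+\delta\Psi(a)\Big).
\]
The averages are convolutions in $c$, so $\mathcal L$ is continuous, and smooth in $c$. Hence the minimum exists and $\Phi_0$ is continuous. Put
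\[
\mu=1+\rho(x_1,x_2)/\delta\le C/\delta.
\]

\begin{lemma}\label{energy}
We have $\mathfrak m\le\Phi_0\le\mathfrak m+\beta^2/\tau+Cr^2$. Consequently $C^{-1}\delta\mu^2\le\Phi_0+\delta\le C\delta\mu^2$.
\end{lemma}

\begin{proof}
The inequality $\Phi_0\ge\mathfrak m$ follows from the triangle inequality. For the upper bound put $\tilde x_1=x_1$, and choose $\tilde x_2\in M_1$ within $\eps$ of $x_2$. Let $a_*\in\mathcal G$ minimize \eqref{pen} for these two points. The minimum is $\mathfrak m+O(\eps/\delta)=\mathfrak m+O(r^2)$.

Let $\tilde y_j$ divide a minimizing geodesic from $\tilde x_j$ to $a_*$ in the ratio $\delta:\tau$. The function
\[
G(a)=\sum_j\Big(\frac{\rho^2(\tilde x_j,\tilde y_j)}{2\delta}+\frac{\rho^2(\tilde y_j,a)}{2\tau}\Big)+\delta\Psi(a)
\]
dominates \eqref{pen} and agrees with it at $a_*$, so it is minimal there. Since $\rho(\tilde y_j,a_*)\le C\delta^2$, it is $(2+C\delta^4)/\tau$-concave within distance $2r$ of $a_*$. In that ball,
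\[
G(a)\le G(a_*)+(1+C\delta^4)\rho^2(a,a_*)/\tau.
\]
Take $y_j=\iota_j\tilde y_j$, $c=0$, and $o\in\mathcal G_0$ within $\eps$ of $a_*$. Then $\rho(a_1(w),a_*)\le|w|+\eps$ and $\mathcal L\le\Av G(a_1)+C\eps/\delta$. This proves the upper bound. The last assertion follows from
\[
\frac{(\rho(x_1,x_2)-\eps)_+^2}{8\delta}\le\mathfrak m\le\frac{(\rho(x_1,x_2)+\eps)^2}{2\delta}+C\delta.\qedhere
\]
\end{proof}

For the rest of this subsection, fix $(x_1,x_2)$ and a minimizer $(y_1,y_2,o,c)$. Define
\begin{gather*}
p_j=-\delta^{-1}\log_{y_j}x_j,\qquad F_j(w)=\log_{y_j}a_j(w)-\tau p_j,\\
g(w)=\tau\Big[\sum_j\Big(\frac{\rho^2(x_j,y_j)}{2\delta}+\frac{\rho^2(y_j,a_j(w))}{2\tau}\Big)+\delta\Psi(a_1(w))-\mathfrak m\Big],\qquad k(w)=g(w)-|w|^2,\\
\omega_j(w,w')=|F_j(w)-F_j(w')|^2-|w-w'|^2.
\end{gather*}
By \eqref{hess}, $-\Av F_j/\tau$ is a supergradient of $\mathcal L$ in $y_j$, so it vanishes. Together with Lemma \ref{energy}, this gives
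\begin{equation}\label{basic}
\Av F_j=0,\qquad|p_j|\le C\mu,\qquad\Av g+K\delta^4|c|^2\le\beta^2+C\delta^3r^2.
\end{equation}

\begin{lemma}\label{rigid}
For a suitable $K$ we have $|c|\le r/(2\delta)$. There are linear isometries $O_j:\R^n\to T_{y_j}M_j$ such that, for $|w|,|w'|\le r$ and $0\le s\le1$,
\begin{gather}
\rho(y_j,a_j(w))\le C\tau\mu\le C\delta^2,\qquad\omega_j(w,w')\ge-C\delta^4r^2,\label{nc}\\
k((1-s)w+sw')\ge(1-s)k(w)+sk(w')-C\delta^4\mu r^2,\label{conc}\\
|k(w)|\le C\delta^2r^2,\qquad|F_j(w)-O_jw|\le C\delta^2r.\label{near}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1: Estimates in the mean.} All terms of $\mathcal L$ are nonnegative, so $\Av\rho^2(y_j,a_j)\le2\tau\Phi_0\le C\delta^2$. By \eqref{iso}, the points $a_j(w)$, $|w|\le r$, form a set of diameter at most $3r$. Thus they all lie within $C\delta$ of $y_j$. Lemma \ref{corner} and the definition of $\mathfrak m$ give
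\begin{equation}\label{pinch}
g(w)\ge\tfrac12(1-C\delta^2)\big(|F_1(w)|^2+|F_2(w)|^2\big).
\end{equation}
By \eqref{basic}, $\Av|F_j|^2\le Cr^2$. So some $a_j(w)$ lies within $\tau|p_j|+Cr$ of $y_j$, which proves the first part of \eqref{nc}. Now \eqref{topo} and \eqref{iso} give
\[
|F_j(w)-F_j(w')|\ge|w-w'|-C\delta^4r,
\]
which proves the second part.

Put $\upsilon_j=\Av|F_j|^2-\beta^2$. Since $F_j$ and $w$ have mean zero,
\begin{equation}\label{row}
\Av\,\omega_j(w,\cdot)=|F_j(w)|^2-|w|^2+\upsilon_j.
\end{equation}
Averaging once more shows that $\upsilon_j\ge-C\delta^4r^2$. Averaging \eqref{pinch} and using \eqref{basic}, we obtain
\[
|\upsilon_1|+|\upsilon_2|+K\delta^4|c|^2\le C\delta^2r^2.
\]
We fix $K$ so large that this implies $|c|\le r/(2\delta)$. By \eqref{row} and \eqref{nc},
\begin{equation}\label{low}
|F_j(w)|^2\ge|w|^2-C\delta^2r^2.
\end{equation}
Hence $k\ge-C\delta^2r^2$ by \eqref{pinch}. Since $\Av k\le C\delta^3r^2$, we also have $\Av|k|\le C\delta^2r^2$.

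\textbf{Step 2: Concavity.} Put $\tilde y_1=y_1$, choose $\tilde y_2\in M_1$ within $\eps$ of $y_2$, and define on $M_1$
\[
\tilde g(a)=\tau\Big[\sum_j\Big(\frac{\rho^2(x_j,y_j)}{2\delta}+\frac{\rho^2(\tilde y_j,a)}{2\tau}\Big)+\delta\Psi(a)-\mathfrak m\Big].
\]
Let $B_l$ be the ball of radius $l$ about $a_1(0)$. On $B_{10r}$, replacing $\rho(\tilde y_2,a)$ by $\rho(y_2,\iota_2a)$ changes $\tilde g$ by at most $C\eps\tau\mu=C\delta^4\mu r^2$, and the resulting expression is nonnegative. Thus
\[
|\tilde g(a_1(w))-g(w)|\le C\delta^4\mu r^2,\qquad\tilde g\ge-Cr^2\quad\text{on }B_{10r}.
\]
The function $\tilde g$ is $C$-concave on $M_1$ and $(2+C\delta^4)$-concave on $B_{10r}$.

At a point of $B_{9r}$ where $\tilde g\le Cr^2$, every supergradient has length $O(r)$. To see this, move a distance $r$ in the opposite direction and use the lower bound. There is such a point by \eqref{basic}. It follows that $\tilde g=O(r^2)$ throughout $B_{10r}$, and then that $\tilde g$ is $Cr$-Lipschitz on $B_{9r}$.

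A minimizing geodesic $\gamma$ from $a_1(w)$ to $a_1(w')$ lies in $B_{5r}$, and
\[
\tilde g(\gamma(s))\ge(1-s)\tilde g(\gamma(0))+s\tilde g(\gamma(1))-(1+C\delta^4)s(1-s)\rho^2(\gamma(0),\gamma(1)).
\]
Using \eqref{aff} and the Lipschitz bound on the left, and \eqref{iso} on the right, we get \eqref{conc}.

\textbf{Step 3: Pointwise estimates.} By \eqref{conc},
\[
k(w)\le2k((w+w')/2)-k(w')+C\delta^2r^2.
\]
Average over $|w'|\le r/2$ with respect to Lebesgue measure. Since $\chi\ge r^{-n}/C$ on the ball of radius $3r/4$, the bound for $\Av|k|$ gives $k(w)\le C\delta^2r^2$. This proves the first part of \eqref{near}. From \eqref{pinch} and \eqref{low}, and then \eqref{row} and \eqref{nc}, we obtain for every $|w|\le r$
\[
\big||F_j(w)|^2-|w|^2\big|\le C\delta^2r^2,\qquad\Av|\omega_j(w,\cdot)|\le C\delta^2r^2.
\]
By polarization,
\[
\ip{F_j(w)}{F_j(w')}=\ip w{w'}-\tfrac12\omega_j(w,w')+O(\delta^2r^2).
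\]
Define a linear map by $S_jz=n\beta^{-2}\Av(\ip wzF_j(w))$. Multiplying the last identity by $w'$ and averaging in $w'$ gives
\[
S_j^*F_j(w)=w+O(\delta^2r).
\]
Averaging this against $w$ gives $S_j^*S_j=I+O(\delta^2)$. Since $\dim M_j=n$, the map $S_j$ is invertible and lies within $C\delta^2$ of a linear isometry $O_j$. The second part of \eqref{near} follows.
\end{proof}

We now translate the cloud. The functions
\[
\overline F_j(z)=\int\chi(w-z)F_j(w)\,dw,\qquad\Gamma(z)=\frac1\tau\int\chi(w-z)g(w)\,dw+K\delta|c+z|^2
\]
are smooth. Put $J_j=d\overline F_j(0)$. A relative error $\delta^2$, as in \eqref{near}, would be too large after division by $\tau$. The next lemma shows that the error of unfavorable sign is smaller.

\begin{lemma}\label{transl}
For $z\in\R^n$,
\begin{equation}\label{J}
\ip{J_jz}{O_jz}\ge(1-C\delta^4)|z|^2,\qquad d^2\Gamma(0)(z,z)\le\frac{2+C\delta^4\mu}\tau|z|^2.
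\end{equation}
Moreover, $d\Gamma(0)=0$ and $|O_1^{-1}p_1+O_2^{-1}p_2|\le C\delta$.
\end{lemma}

\begin{proof}
Write $O_j^{-1}F_j(w)=w+\eta(w)$, so that $|\eta|\le C\delta^2r$ on the support of $\chi$. For a unit vector $\theta$,
\[
O_j^{-1}J_j\theta=\theta-\int\partial_\theta\chi\;\eta\,dw.
\]
In particular, $J_j=O_j+O(\delta^2)$. Let $w^*=w-2\ip w\theta\theta$. Since $\chi$ is radial and nonincreasing,
\[
\ip{J_j\theta}{O_j\theta}-1=\int_{\ip w\theta>0}|\partial_\theta\chi(w)|\,\ip{\eta(w)-\eta(w^*)}\theta\,dw.
\]
On the other hand, \eqref{nc} gives
\[
4\ip w\theta\ip{\eta(w)-\eta(w^*)}\theta=\omega_j(w,w^*)-|\eta(w)-\eta(w^*)|^2\ge-C\delta^4r^2.
\]
As $|\partial_\theta\chi(w)|\le Cr^{-n-2}|\ip w\theta|$, the first inequality in \eqref{J} follows.

On each chord of the ball $|w|\le r$ parallel to $\theta$, \eqref{conc} shows that $k$ lies within $C\delta^4\mu r^2$ of its concave envelope on that chord. The integral of $\partial_\theta^2\chi$ against a bounded concave function on the chord is nonpositive. Hence $\int k\,\partial_\theta^2\chi\le C\delta^4\mu$, which gives the second inequality in \eqref{J}.

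Up to a constant, $\Gamma(z)$ is the value of $\mathcal L$ at $c+z$. Since $c$ is an interior minimizer, $d\Gamma(0)=0$. For $|w|\le r$ we have
\[
g(w)=\text{const}+\tau\sum_j\ip{p_j}{F_j(w)}+O(r^2+\tau\delta r).
\]
Therefore $J_1^*p_1+J_2^*p_2=O(r/\tau+\delta)=O(\delta)$. Replacing $J_j$ by $O_j$ costs $O(\delta^2\mu)=O(\delta)$.
\end{proof}

\begin{lemma}\label{vf}
If $Z_1,Z_2$ are $(L,\Delta)$-close, then
\[
|O_1^{-1}Z_1(y_1)-O_2^{-1}Z_2(y_2)|\le\Delta+C(n,d_0,L)\,\delta.
\]
\end{lemma}

\begin{proof}
Here $C$ may depend on $L$. Put $s_0=r/L$ and $w_j=s_0O_j^{-1}Z_j(y_j)$, so that $|w_j|\le r$. We claim that
\begin{equation}\label{claim}
\rho\big(\phi^j_{s_0}a_j(0),a_j(w_j)\big)\le C\delta r.
\end{equation}
Together with \eqref{iso} and the closeness of the flows, this gives $|w_1-w_2|\le C\delta r+\Delta s_0$, which is the assertion.

Fix $j$. Choose $x'\in M_j$ within $\eps$ of $x_{3-j}$, and define for $y,b\in M_j$
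\[
\Lambda(y,b)=\frac{\rho^2(x_j,y)}{2\delta}+\frac{\rho^2(y,b)}{2\tau}+\frac{\rho^2(b,x')}{2(\delta+\tau)}+\delta\int_{M_1}\rho^2(b,\iota_ja)\,da-\mathfrak m.
\]
Passing between the manifolds changes the terms of $\mathfrak m$ by $O(\eps/\delta)=O(r^2)$. So, if $\rho(y,b)\le C\delta^2$, Lemma \ref{corner} gives
\begin{equation}\label{Llow}
\Lambda(y,b)\ge\frac1{4\tau}\Big|\log_yb+\frac\tau\delta\log_yx_j\Big|^2-Cr^2.
\end{equation}
Lemma \ref{corner} on the other manifold, followed by \eqref{near}, gives for $|w|\le r$
\begin{equation}\label{Lup}
\tau\Lambda(y_j,a_j(w))\le g(w)-\tfrac12|F_{3-j}(w)|^2+C\delta^2r^2\le\tfrac12|w|^2+C\delta^2r^2.
\end{equation}

Write $y(s)=\phi^j_sy_j$ and $b(s)=\phi^j_sa_j(0)$ for $|s|\le s_0$. These curves have acceleration at most $L^2$ and stay within $C\delta^2$ of each other. Their velocities differ by at most $C\delta^2$ after parallel transport. By \eqref{var}, $\rho^2(y(s),b(s))$ is $C\delta^2$-concave in $s$. Thus $\tau\Lambda(y(s),b(s))$ is $C\delta^2$-concave as well. It is at most $C\delta^2r^2$ at $s=0$ by \eqref{Lup}, and at least $-C\delta^3r^2$ at $s=-s_0$ by \eqref{Llow}. Hence
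\[
\tau\Lambda(y(s_0),b(s_0))\le C\delta^2r^2.
\]

Next keep $b=a_j(w_j)$ fixed. Along $y(s)$, the second derivative of $\tau\Lambda(\cdot,b)$ is at most $|Z_j(y_j)|^2+C\delta^2$, and $-F_j(w_j)$ is a supergradient at $y_j$. Since $s_0Z_j(y_j)=O_jw_j$, \eqref{Lup} and \eqref{near} give
\[
\tau\Lambda(y(s_0),a_j(w_j))\le\tfrac12|w_j|^2-\ip{F_j(w_j)}{O_jw_j}+\tfrac12|w_j|^2+C\delta^2r^2\le C\delta^2r^2.
\]
By \eqref{Llow}, the logarithms of $b(s_0)$ and $a_j(w_j)$ at $y(s_0)$ both lie within $C\delta r$ of one vector. Now \eqref{topo} gives \eqref{claim}.
\end{proof}

\subsection{Some properties of the control system \eqref{sys}}

Embed $O(M)$ in a Euclidean space. Extend the $H_k$ to smooth compactly supported fields, and extend the coefficients of $\zeta$ to Lipschitz functions. The It\^o form of \eqref{sys} then has Lipschitz coefficients, and so has a unique strong solution. It remains on $O(M)$ because the $H_k$ are tangent to it \cite[Proposition 1.2.8]{Hsu}.

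\begin{lemma}\label{step}
For $t\le s_0<s_0+\theta\le T$,
\[
\log_{X(s_0)}X(s_0+\theta)=\sum_{i=0}^m\int_{s_0}^{s_0+\theta}\sigma_i\big(s,X(s_0),u(s),R(s_0)Q(s)\big)\,dW^i+N+N',
\]
where $\E(N\mid\mathcal F_{s_0})=0$, $\|N\|_{L^6}\le C_*\theta$ and $\|N'\|_{L^6}\le C_*\theta^{3/2}$, uniformly over controls.
\end{lemma}

\begin{proof}
Let $\vartheta(x,y)\in T_xM$ be smooth and equal to $\log_xy$ near the diagonal. Then $|\vartheta(x,y)-\log_xy|\le C_*\rho^3(x,y)$. Condition on $\mathcal F_{s_0}$ and put $\psi(e)=R(s_0)^{-1}\vartheta(X(s_0),\pi e)$. At $e=R(s_0)$, the vector $H_k\psi$ is the $k$th basis vector. Also $H_lH_k\psi=0$ there, because the Hessian of $\log_x$ vanishes at $x$.

The distance from $R(s)$ to $R(s_0)$ is of order $\theta^{1/2}$ in every $L^q$. It\^o's formula therefore gives $\psi(R(s_0+\theta))=\zeta(s_0+\theta)-\zeta(s_0)$, with an error of order $\theta^{3/2}$ in $L^6$. Freezing $R$ at $s_0$ changes the integrands of $\zeta$ by terms of order $\theta^{1/2}$. Their stochastic integrals give $N$, and all remaining errors give $N'$.
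\end{proof}

\section{Proofs of the main results}\label{s3}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
If $\delta>\delta_0$, take $\Phi=\delta^2$, $\xi_j=0$ and any $P$. Otherwise put $\Phi=\delta\Phi_0+\delta^2$. By Lemma \ref{energy}, $\Phi$ is comparable to $\delta^2\mu^2$, which proves \eqref{size}.

Fix a minimizer for $\Phi_0(x_1,x_2)$. Let $\Pi_j:T_{x_j}M_j\to T_{y_j}M_j$ be parallel transport along the geodesic determined by $\log_{y_j}x_j$, and set
\[
P=\Pi_2^{-1}O_2O_1^{-1}\Pi_1,\qquad\xi_j=-\delta\,\Pi_j^{-1}p_j.
\]
Then $|\xi_j|\le C\delta\mu$ by \eqref{basic}, and $|P\xi_1+\xi_2|\le C\delta^2$ by Lemma \ref{transl}. This proves \eqref{first}. Since $|\Pi_jZ_j(x_j)-Z_j(y_j)|\le CL\delta\mu$, Lemma \ref{vf} proves \eqref{fields}.

It suffices to prove \eqref{second} for $|v_j|\le r$, since larger vectors are covered by increasing $C_*$. Put $z=O_1^{-1}\Pi_1v_1$. At the endpoints $\exp_{x_j}v_j$, use the competitor
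\[
\big(\exp_{y_1}(O_1z),\ \exp_{y_2}(O_2z),\ o,\ c+z\big).
\]
It is admissible because $|c|\le r/(2\delta)$. We estimate the change of $\mathcal L$, omitting terms bounded by $C_*(|v_1|+|v_2|)^3$.

By \eqref{var}, the two terms $\rho^2(x_j,y_j)/(2\delta)$ together increase by at most
\[
\sum_j\ip{p_j}{O_jz-\Pi_jv_j}+\frac{|v_2-Pv_1|^2}{2\delta}+C\delta\mu^2(|v_1|^2+|v_2|^2).
\]
For $|w|\le2r$, the points $a_j(w)$ lie within $C\delta^2$ of $y_j$, by \eqref{nc} and \eqref{iso}. So by \eqref{hess}, the remaining terms increase by at most
\[
\Gamma(z)-\Gamma(0)+\sum_j\Big(-\frac{\ip{\tau p_j+\overline F_j(z)}{O_jz}}\tau+\frac{(1+C\delta^4)|z|^2}{2\tau}\Big).
\]
Recall that $\overline F_j(0)=0$. By Lemma \ref{transl}, the last expression is at most
\[
\frac{1+C\delta^4\mu}\tau|z|^2-\sum_j\ip{p_j}{O_jz}-\frac{1-C\delta^4}\tau|z|^2\le-\sum_j\ip{p_j}{O_jz}+C\delta\mu|z|^2.
\]
Adding the two estimates and multiplying by $\delta$ gives \eqref{second}.
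\end{proof}

From now on $C$ may also depend on $m,L,T$. Put $\Theta=\Phi+\Delta^2$. For $u\in U$ and a frame $e$ at $x_1$, abbreviate
\[
\sigma_{1i}=\sigma_{1i}(s,x_1,u,e),\qquad\sigma_{2i}=\sigma_{2i}(s,x_2,u,Pe).
\]
Assumption \ref{A2}, \eqref{fields} and \eqref{first} imply
\begin{equation}\label{match}
|\sigma_{2i}-P\sigma_{1i}|\le C\sqrt\Theta,\qquad|\ip{\xi_1}{\sigma_{1i}}+\ip{\xi_2}{\sigma_{2i}}|\le C\Theta,\qquad0\le i\le m.
\end{equation}
For the second inequality, write the sum as $\ip{P\xi_1+\xi_2}{P\sigma_{1i}}+\ip{\xi_2}{\sigma_{2i}-P\sigma_{1i}}$.

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
The tuples $(x_1,x_2,P,\xi_1,\xi_2)$ satisfying \eqref{first}--\eqref{fields} form a compact set. Hence we can choose $(P,\xi_1,\xi_2)$ as a Borel function of $(x_1,x_2)$.

Divide $[t,T]$ by points $s_k$ into intervals of equal length $\theta$. Let $P_k$ and $\Theta_k$ be the values of $P$ and $\Theta$ at $(X_1(s_k),X_2(s_k))$. Define the control on $M_2$ inductively by
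\[
Q_2(s)=R_2(s_k)^{-1}P_kR_1(s_k)Q_1(s),\qquad s_k\le s<s_{k+1}.
\]
Let $I_{jk}$ be the sum of integrals in Lemma \ref{step} for $X_j$ on this interval. Their integrands satisfy \eqref{match}, with $\Theta=\Theta_k$. By \eqref{second},
\[
\Theta_{k+1}\le\Theta_k+\sum_{i=0}^m\int_{s_k}^{s_{k+1}}\ell_i\,dW^i+\tfrac12|I_{2k}-P_kI_{1k}|^2+C\Theta_k(|I_{1k}|^2+|I_{2k}|^2)+N_k+N_k'.
\]
Here $|\ell_i|\le C\Theta_k$, the $N_k$ are martingale differences with $\|N_k\|_{L^2}\le C_*\theta$, and $\|N_k'\|_{L^2}\le C_*\theta^{3/2}$.

By the conditional Burkholder--Davis--Gundy inequality, the two quadratic terms have $L^2$ norm at most $C\theta\|\Theta_k\|_{L^2}$. Summing, and using the inequalities of Doob and Cauchy--Schwarz, we get
\[
\E\max_{l\le k}\Theta_l^2\le C\Theta_0^2+C\theta\sum_{l<k}\E\Theta_l^2+C_*\theta.
\]
Gronwall's inequality yields $\E\max_k\Theta_k^2\le C\Theta_0^2+C_*\theta$. The largest oscillation of $X_j$ over an interval of the partition has fourth moment at most $C_*\theta$. Since $\Theta_0>0$, we may choose $\theta$ so small that $C_*\theta\le\Theta_0^2$. The estimate follows from \eqref{size}. To exchange the manifolds, use the same $\Phi$ and replace $P$ by $P^{-1}$.
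\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{Cor}}]
For the two controls in Theorem \ref{T2}, the expected costs differ by at most
\[
(1+T)\Big(L\,\E\sup_s\rho(X_1(s),X_2(s))+\Delta\Big).
\]
Take the infimum over the first control, and then exchange the manifolds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
We use the parabolic theorem on sums \cite[Theorem 8.3]{CIL}, in normal coordinates, in the following form. Suppose that $\varphi$ is smooth and that $V_1(t,x_1)-V_2(t,x_2)-\varphi$ has a local maximum with $0<t<T$. For each $\eta>0$ there are symmetric forms $A_j$ such that, at that point,
\begin{gather*}
A_1(v_1,v_1)-A_2(v_2,v_2)\le D^2\varphi\big((v_1,v_2),(v_1,v_2)\big)+\eta(|v_1|^2+|v_2|^2),\\
-\partial_t\varphi\le\mathbf H_1(t,x_1,\nabla_{x_1}\varphi,A_1)-\mathbf H_2(t,x_2,-\nabla_{x_2}\varphi,A_2).
\end{gather*}

Choose $\kappa_0=\kappa_0(n,d_0,L)\ge1$ with $h_1(x_1)-h_2(x_2)\le\kappa_0\sqrt\Theta$, and put $\kappa(t)=\kappa_0e^{\lambda(T-t)}$. Suppose that, for some $\eta_0>0$, the function
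\[
V_1(t,x_1)-V_2(t,x_2)-\kappa(t)\sqrt{\Theta(x_1,x_2)}-\eta_0/t
\]
has a positive maximum. It is attained with $0<t<T$. Let $\Theta$ now denote the value at the maximum point. By \eqref{second} and concavity of the square root, we can take
\[
\varphi=\frac{\eta_0}t+\kappa(t)\bigg(\sqrt\Theta+\frac{\sum_j\ip{\xi_j}{v_j}+\frac12|v_2-Pv_1|^2+C\Theta(|v_1|^2+|v_2|^2)}{2\sqrt\Theta}\bigg)
\]
in the normal coordinates $(v_1,v_2)$. The cubic term has been absorbed by restricting to a small neighborhood.

The map $e\mapsto Pe$ is a bijection between frames. Hence $\mathbf H_1-\mathbf H_2$ is at most the supremum over $(u,e)$ of $\mathbb H_1-\mathbb H_2$, with $\mathbb H_2$ evaluated at $(u,Pe)$. Taking $\eta=\kappa\sqrt\Theta$ and using \eqref{match}, we obtain
\[
\lambda\kappa\sqrt\Theta\le-\partial_t\varphi\le C\kappa\sqrt\Theta,
\]
where $C$ is independent of $\lambda$. This is impossible if $\lambda>C$. Letting $\eta_0\to0$ gives one side of \eqref{value} for $t>0$, and continuity gives it for $t=0$. The other side is symmetric.
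\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{P}}]
All examples are metrics on $\R^2/(2\pi\mathbb Z)^2$, with coordinates $(x,y)$. If their distances $\rho_1,\rho_2$ differ by at most $\eps$, join the two copies by
\[
\rho(p,q)=\inf_z\big(\rho_1(p,z)+\eps+\rho_2(z,q)\big).
\]
We take $Z_i=0$, $\alpha_0=0$, $f=0$, constant $\alpha_i$, and a common Lipschitz function $h$. Thus $\Delta=0$. Below, $k$ is a large integer.

1) Let $m=1$ and $|\alpha_1|=1$, so that the controller chooses one direction of diffusion. Let $h=|\sin(x/2)|$, and start at $x=1/k$ at time $0$. On the flat torus, the $x$-coordinate is a martingale whose quadratic variation grows at rate at most $1$. Since $h''\ge-h/4$ as distributions, the It\^o--Tanaka formula gives
\[
V_1\ge e^{-T/8}\sin(1/(2k)).
\]
Give $M_2$ the metric $dx^2+e^{2\psi(x)}dy^2$, where $\psi=\cos(kx)/(2k^2)$. Its curvature $-\psi''-(\psi')^2$ lies in $[-1,1]$, and we can take $\eps=Ck^{-2}$. Diffusing in the direction of $\partial_y$ gives
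\[
\frac{dx}{ds}=\frac12\psi'(x)=-\frac{\sin(kx)}{4k}\le-\frac x5,\qquad0\le x\le1/k.
\]
Hence $V_2\le e^{-T/5}/(2k)$, and $V_1-V_2\ge c/k$.

2) This is the familiar effect of collapse on the Laplacian; see \cite{Fu}. Consider Brownian motion for the metrics $dx^2+k^{-2}e^{2\lambda\sin x}dy^2$ with $\lambda=0$ and $\lambda=1/2$, and let $h=\sin x$. The curvatures lie in $[-1,1]$, and we can take $\eps=C/k$. The value functions solve
\[
V_t+\tfrac12(V_{xx}+\lambda\cos x\,V_x)=0,\qquad V(T,x)=\sin x.
\]
They are independent of $k$. They differ, because $e^{-(T-t)/2}\sin x$ solves this equation only for $\lambda=0$.

3) Use the system in 1), with $h=2-\cos x-\cos y$. On the flat torus, $D^2h(v,v)\ge1-h$ for unit vectors $v$. It\^o's formula gives $V_1(0,\cdot)\ge1-e^{-T/2}$.

In polar coordinates $(l,\theta)$ about the origin, change the metric to $dl^2+l^2e^{2\psi(l)}d\theta^2$. Choose $\psi$ smooth and supported in $(1/k,2/k)$, with $|\psi|\le1/k$ and $l_0\psi'(l_0)=-1$ for some $l_0$. These metrics converge uniformly to the flat one. The circle $l=l_0$ is a closed geodesic, and the controller can diffuse along it. Thus $V_2(0,\cdot)\le Ck^{-2}$ on that circle.
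\end{proof}

\end{document}
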